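# No shortcut through the marginals: the cost of score-based causal discovery with latent variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without hidden variables, the graph of an additive noise model on $n+1$ variables can be read from the scores of $n$ marginal distributions. With hidden variables, Montagna et al. (2025) identify direct causes by a score criterion that may have to be tried on exponentially many marginals. We determine how far this search can be shortened. First, we construct models with Gaussian noise and two hidden confounders on which every algorithm must inspect $\Omega(2^n)$ marginals to decide whether one given variable causes another. The criterion is valid on these models with a constant margin. The algorithm may know the causal order, draw samples, and evaluate arbitrarily accurate estimates of densities, scores, score Jacobians and regression functions at points of its choice. Second, we show that a bound $B$ on the signal-to-noise ratio of the effect helps by a precise amount: for every sufficiently small constant margin, the optimal number of marginals is $\Theta(2^n\min\{1,B/\sqrt n\})$.

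## 1 Introduction

Additive noise makes causal directions identifiable from observational data (Peters et al., 2014), and the score $\nabla\log p$ makes them cheap to find. The score reveals a sink of the graph, which can be removed before repeating the procedure. One score estimate per variable is therefore enough (Rolland et al., 2022; Montagna et al., 2023).

Hidden variables break this recursion, since every remaining sink may be confounded. Methods such as RCD and CAM-UV instead search over subsets of the variables (Maeda and Shimizu, 2020, 2021). Montagna et al. (2025) bring the score to this setting. Their criterion certifies a direct cause by exhibiting a marginal in which the score of the effect is a function of its regression residual. Their algorithm, AdaScore, uses $O(d^2 2^d)$ score estimates on $d$ variables in the worst case.

One might expect most of this search to be avoidable. A score is a whole vector field, and the joint score determines every marginal. Even a marginal that fails the criterion could point to the right subset, through the size of the failure or through its derivatives. The lower bounds for conditional independence tests (Appendix A) do not exclude this, because they concern queries that return one bit. We show that all this extra information can be useless.

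**Our main contributions** are two matching bounds. *(i)* We construct latent variable models on which inspecting a marginal is essentially no better than guessing the parent set (Proposition 3). The number of marginals in an exhaustive search thus cannot be reduced by more than a factor $3+o(1)$ (Corollary 5). *(ii)* We give an algorithm that saves a factor of order $\sqrt n/B$ when the effect has signal-to-noise ratio at most $B$, and we prove that this is optimal (Theorems 4 and 6). Section 2 defines the setting, Section 3 presents the results, and Appendix C contains their proofs.

## 2 Model definition

In this section we describe the causal models and the information available to an algorithm.

### 2.1 Causal model with unobserved variables

The observed variables $V_0,\dots,V_n$ and the unobserved variables $U$ are the nodes of a directed acyclic graph (DAG). We call $V_0$ the *target*. As in Assumption 1 of Montagna et al. (2025),

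$$V_k:=f_k(V_{\mathrm{PA}_k})+g_k(U^k)+N_k, \tag{1}$$

where $V_{\mathrm{PA}_k}$ and $U^k$ are the observed and unobserved parents of $V_k$, and the noise terms are independent. Two observed variables are *adjacent* if no set of other observed variables d-separates them. The partial ancestral graph (PAG) encodes all d-separations among the observed variables.

Write $[n]=\{1,\dots,n\}$, and $S^+=S\cup\{0\}$ for $S\subseteq[n]$. For $Z\subseteq[n]^+$, let $p_Z$ be the density of $V_Z$. For $k\in Z$, define

$$s_k^Z=\partial_k\log p_Z(V_Z),\qquad m_k^Z=\mathbb E[V_k\mid V_{Z\setminus\{k\}}],\qquad R_k^Z=V_k-m_k^Z,$$

$$J_k(Z)=\mathbb E\big[(s_k^Z)^2\big],\qquad \delta_k(Z)=\mathbb E\Big[\big(s_k^Z-\mathbb E[s_k^Z\mid R_k^Z]\big)^2\Big].$$

We call $V_i$ an *unconfounded direct cause* of $V_k$ if $i\in\mathrm{PA}_k$ and $V_{\mathrm{PA}_k}$ is d-separated from $U^k$. For adjacent $V_i,V_k$ and nonlinear mechanisms, the criterion of Montagna et al. (2025, Section 4.2) reads

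$$V_i\text{ is an unconfounded direct cause of }V_k\iff \delta_k(Z)=0\text{ for some }Z\supseteq\{i,k\}. \tag{2}$$

**Definition 1 (Model class).** For $0<\gamma\le1\le B$, the class $\mathcal C(n,\gamma,B)$ consists of the models (1) with the following properties.

- (a) The model on $(V,U)$ is a faithful, restricted additive noise model (Appendix B.2) with standard Gaussian noise, and no $f_k$ is affine in any of its arguments. The densities $p_Z$ are twice continuously differentiable. The variances of the $V_k$ and the numbers $J_k(Z)$ are finite.
- (b) The equivalence (2) holds for all adjacent pairs.
- (c) Every $\delta_k(Z)$ is either $0$ or at least $\gamma$.
- (d) $\operatorname{Var}V_0+J_0([n]^+)\le B$.

We verify (b) directly for our examples, so our proofs do not rely on the general validity of (2). We call $\gamma$ the *margin*. If the target is a sink, then $J_0\le1$, and (d) amounts to a bound on the signal-to-noise ratio $\operatorname{Var}V_0/\operatorname{Var}N_0$.

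### 2.2 Access to the marginal scores

Score matching controls the mean squared error of an estimate. We allow this error to be any positive number, however small.

**Definition 2 (Oracle and algorithm).** An *$\varepsilon$-oracle* for a model holds, for each $Z\subseteq[n]^+$:

- a function within $\varepsilon$ of $p_Z$ in $L^1$;
- functions within $\varepsilon$, in $L^2(p_Z)$, of $\nabla\log p_Z$, of $\nabla^2\log p_Z$ and of each $m_k^Z$;
- numbers within $\varepsilon$ of each $\delta_k(Z)$, of each $J_k(Z)$ and, if $0\in Z$, of $\mathbb E[(R_0^Z)^2]$.

An algorithm that *opens* $Z$ receives these numbers and may then evaluate these functions at any points. A *$(T,M)$-algorithm* opens at most $T$ sets, makes at most $M$ evaluations, and draws at most $M$ independent samples of $V$. It may be adaptive and randomized, has unlimited computing time, and is given the PAG.

> **Problem definition.** Decide whether $V_1$ is an unconfounded direct cause of $V_0$, with success probability at least $2/3$ for every model in $\mathcal C(n,\gamma,B)$ and every $\varepsilon$-oracle for it. We ask for the least $T$ that makes this possible for some $\varepsilon>0$ and some finite $M$.

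## 3 A theory of query complexity for the score

We first recall why the fully observed problem is easy, and then turn to hidden variables.

### 3.1 Warm up: the cost without latent confounders

Suppose that $U=\emptyset$ and $\varepsilon<\gamma/2$, and let $Z$ contain the parents of all its members. Every sink $k$ of the graph on $Z$ has $\delta_k(Z)=0$, and by (2) no other node does. Opening $Z$ thus finds a sink, whose removal leaves another such set. After $n$ openings we have a causal order, which orients all adjacencies. This is the NoGAM procedure of Montagna et al. (2023).

### 3.2 The cost in the presence of latent confounders

For $P\subseteq[n]$, let $\mathcal G_P$ be the DAG with two hidden roots and the edges

$$U_1\to V_k\ \ (k\in[n]),\qquad U_2\to V_k\ \ (k\in[n]^+\setminus P),\qquad V_k\to V_0\ \ (k\in P).$$

The variables in $P$ are unconfounded direct causes of the target. The others are confounded with the target and have no effect on it. All these graphs share the causal order $V_1,\dots,V_n,V_0$.

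**Proposition 3 (Opening a marginal is a guess).** Let $2\le r_1\le r_2\le n-1$, $K=r_2-r_1+1$ and $\mathcal P=\{P\subseteq[n]:r_1\le|P|\le r_2\}$. Fix $\varepsilon,\eta\in(0,1)$ and $M\ge1$. To each $P\in\mathcal P$ one can attach a random model in $\mathcal C(n,1/200,14+7K)$ with graph $\mathcal G_P$, and an $\varepsilon$-oracle for it, so that the following holds.

For every $(T,M)$-algorithm there are a distribution $\Pi$ and numbers $w_P\ge0$ with $\sum_P w_P\le T$ such that, for every $P$, the law of the output on instance $P$ is within total variation distance $w_P+\eta$ of $\Pi$.

The proof is in Appendix C.1, and its idea is as follows. The target contains a sum of independent jumps $3b_r(1+\sigma_r)$, where $b_r$ is a fair bit and $\sigma_r$ a fair sign. Regressors that reveal both $b_r$ and $\sigma_r$ remove the jump, and regressors that reveal neither leave it as independent noise. If they reveal only $b_r$, the shape of the residual depends on them and the criterion fails.

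We let the other variables carry secret shares of these bits and signs. A set of $r$ variables reveals all earlier jumps and the bit $b_r$, but not $\sigma_r$. It therefore stops halfway through a jump. The one exception is $P$, which also reveals $\sigma_{|P|}$. Larger sets reveal that sign anyway, so the exception leaves no trace in their answers. Finally, the shares are written in a sparse random code, which prevents the algorithm from modifying a sample into another point of appreciable density with different shares.

**Theorem 4 (Lower bound).** There is an absolute constant $c>0$ with the following property. Let $n\ge3$, $\gamma\le1/200$ and $B\ge21$. For every $\varepsilon>0$ and every $M$, any $(T,M)$-algorithm that solves the problem has

$$T\ge c\,2^n\min\{1,B/\sqrt n\}.$$

For the task of listing the causes, the constant is explicit.

**Corollary 5.** Let $2\le r\le n-1$. Suppose that a $(T,M)$-algorithm lists the unconfounded direct causes of $V_0$ with probability at least $2/3$, for all models in $\mathcal C(n,1/200,7r+7)$ with $|\mathrm{PA}_0|\le r$ and all $\varepsilon$-oracles. Then

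$$T\ge\frac23\sum_{j=2}^r\binom nj-1.$$

For $r=n-1$ the bound is $\frac23(2^n-n-2)-1$, while there are $2^{n+1}$ marginals altogether. For fixed $r$, it matches the $\Theta(n^r)$ cost of trying every set of at most $r$ parents.

**Connections to local causal discovery.** Montagna et al. (2025) suggest that their criterion could save computation when only a few causal relations are of interest. In the worst case it cannot save more than a constant fraction of the marginals: for $B\ge\sqrt n$, a single edge already requires $\Omega(2^n)$ of them.

### 3.3 An algorithm that attains the lower bound

The statistic $\delta_0(S^+)$ is not monotone in $S$, but it is controlled by a quantity that is. Define

$$\Phi(S)=J_0(S^+)-\mathbb E\big[(R_0^{S^+})^2\big].$$

Adding regressors increases the Fisher information and decreases the residual variance, so $\Phi$ is increasing, with values in $[-B,B]$. We show that a superset of the unconfounded parents still passes the criterion if its value of $\Phi$ is only slightly larger. Along a chain of subsets, it is then enough to test one set in each narrow band of values. The bands are located by Hansel's algorithm for learning monotone Boolean functions (Appendix B.1).

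Below, hats denote the oracle's values, and $\Delta=c_1\gamma^3/2$, where $c_1$ is the absolute constant of Lemma 13.

> **Algorithm 1: Search by levels**
>
> 1. For each multiple $t$ of $\Delta$ in $[-B,B]$, run Hansel's algorithm and call its output $\chi_t$. When it asks about a set $S$:
>    - answer $1$ if $S$ contains a set answered $1$ in this run;
>    - answer $0$ if $S$ is contained in a set answered $0$ in this run;
>    - otherwise open $S^+$, and answer $1$ exactly when $\hat\Phi(S)\ge t$.
> 2. Partition the subsets of $[n]$ into $\binom n{\lfloor n/2\rfloor}$ chains. In each chain, for each value of the vector $(\chi_t(S))_t$ that occurs, open $S^+$ for the largest $S$ with that value.
> 3. Return all $V_i$ adjacent to $V_0$ such that $i$ lies in an opened set $S^+$ with $\hat\delta_0(S^+)<\gamma/2$.

**Theorem 6 (Upper bound).** Let $\varepsilon\le\Delta/4$. For every model in $\mathcal C(n,\gamma,B)$ and every $\varepsilon$-oracle, Algorithm 1 returns exactly the unconfounded direct causes of $V_0$. It opens $O(\gamma^{-3}B\,2^n/\sqrt n)$ sets and uses no samples or evaluations.

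Exhaustive search opens $2^n$ sets. Hence, for fixed $\gamma\le1/200$ and all $B\ge21$, the answer to our problem is $\Theta(2^n\min\{1,B/\sqrt n\})$.

## 4 Conclusion

Two hidden confounders raise the number of marginals needed for score-based causal discovery from linear to exponential, even when the causal order is known and the criterion has a constant margin. At bounded signal-to-noise ratio, the subset search can be shortened by a factor of order $\sqrt n$ and no more. Once that ratio reaches order $\sqrt n$, only a constant factor can be saved. Substantially faster methods therefore need further assumptions on the model or stronger access to it. Appendix D states the limits of these results.

## Appendix A. Related works

**Causal discovery with additive noise.** The closest work is Montagna et al. (2025), to whom the model (1) and the criterion (2) are due. Their complexity analysis concerns AdaScore itself. Maeda and Shimizu (2020, 2021) and Pham et al. (2026) also search over regression sets, for mechanisms that are linear or additive in each parent. Our examples use interactions between parents and lie outside those narrower classes. Kang et al. (2026) use conditional Fisher information in fully observed models. We know of no earlier lower bound for causal discovery with pointwise access to marginal scores.

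**Lower bounds in causal discovery.** Exponential bounds on the number of conditional independence tests appear in Akbari et al. (2021), Zhang et al. (2024) and Franquesa Monés et al. (2026). Our algorithms receive the outcomes of all such tests for free. Gu et al. (2025) prove that finding an invariant set of predictors across two environments is NP-hard. Our bound concerns a single environment and needs no complexity assumption.

**Borrowed techniques.** Sharing secrets by polynomials is due to Shamir (1979). Hiding one exceptional set in a uniform matroid is a classical device for oracle lower bounds (Jensen and Korte, 1982). The random encodings follow Shoup (1997). Xun and Price (2026) use random codebooks and the freedom left by approximate score oracles to prove lower bounds for sampling. The interpolation in Lemma 11 adapts the usual argument that unfaithful parameters are nongeneric.

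## Appendix B. Useful results

Throughout, $\varphi$ is the standard Gaussian density.

### B.1 Results from the literature

We use three published facts.

1. A deterministic algorithm identifies any monotone Boolean function on the subsets of $[n]$ from at most $\binom n{\lfloor n/2\rfloor}+\binom n{\lfloor n/2\rfloor+1}$ adaptively chosen values (Hansel, 1966).
2. The subsets of $[n]$ can be partitioned into $\binom n{\lfloor n/2\rfloor}$ chains (de Bruijn et al., 1951).
3. Every DAG carries a faithful linear Gaussian model (Spirtes et al., 2000, Theorem 3.2). By rescaling the variables, we may take its noise variances to be $1$.

We also use the standard *projection identity*: the score of a marginal in one of its coordinates is the conditional expectation of the joint score in that coordinate. It follows by integration by parts against test functions.

### B.2 Restricted additive noise models

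We recall Definition 27 of Peters et al. (2014), specialized to standard Gaussian noise. The mechanisms must be $C^3$. Take any edge $X_i\to X_j$ and any set of non-descendants of $X_j$ that excludes $X_i$ and contains the other parents. For some value of that set, the section $\psi$ of the mechanism of $X_j$ in $x_i$, and the conditional log-density $\xi$ of $X_i$, must violate

$$\xi'''=\xi''\frac{\psi''}{\psi'}+2\psi''\psi'-(x_j-\psi)\Big(\psi'''-\frac{(\psi'')^2}{\psi'}\Big) \tag{3}$$

at some $(x_i,x_j)$ with $\psi'(x_i)\ne0$.

**Lemma 7.** If $\psi$ is smooth, not affine, and has bounded derivative, then (3) is violated.

*Proof.* Otherwise, varying $x_j$ gives $(\psi''/\psi')'=0$ wherever $\psi'\neq0$. On a component of this nonempty open set, $\psi'(x)=Ce^{ax}$ with $C\ne0$. This cannot tend to zero at a finite endpoint, so the component is $\mathbb R$. Boundedness forces $a=0$, and $\psi$ is affine. ∎

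### B.3 A uniform margin

**Lemma 8.** Let $R=A+3\beta\varsigma+N$ and $\beta'=\beta\oplus\iota$, where $A,\beta,\varsigma,N,\iota$ are independent. Suppose that $A$ is finitely supported on a coset of $6\mathbb Z$, $\beta$ is a fair bit, $\varsigma$ a fair sign, $N$ standard Gaussian, and $\iota$ a bit with $\Pr(\iota=1)\le1/4$. Let $\beta'$ be a function of a random vector $Y$, and let $s$ be the score of $(R,Y)$ in its first coordinate. Then

$$\mathbb E\big[(s-\mathbb E[s\mid R])^2\big]\ge1/120.$$

*Proof.* Let $q$ be the density of $R$. Put $\psi(r)=\Pr(\beta=1\mid R=r)$ and $\theta(r)=\Pr(\beta'=1\mid R=r)$, so that $|\theta'|\ge|\psi'|/2$. By the projection identity,
$$\mathbb E[s\mid R,\beta']-\mathbb E[s\mid R]=\partial_r\log\Pr(\beta'\mid R).$$
By Jensen's inequality, the quantity to be bounded is therefore at least

$$\int q\,\frac{(\theta')^2}{\theta(1-\theta)}\ge\int q\,(\psi')^2 .$$

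Enumerate the coset as $a_j=a_0+6j$, and let $w_j=\Pr(A=a_j)$. Let $q_i$ be the density of $R$ given $\beta=i$. Then $q_0(a_j)\ge w_j\varphi(0)$ and $q_1(a_j+3)\ge w_j\varphi(0)/2$. Moreover,

$$\sum_j q_1(a_j)=\sum_j q_0(a_j+3)=\sum_{i\text{ odd}}\varphi(3i)<\frac{\varphi(0)}{30}.$$

Since $\psi\le q_1/q_0$ and $1-\psi\le q_0/q_1$, we obtain

$$\sum_j w_j\big(\psi(a_j+3)-\psi(a_j)\big)\ge1-\frac2{30}-\frac1{30}=0.9 .$$

On $[a_j,a_j+3]$ we have $q\ge w_j\varphi(3/2)/4$. Cauchy–Schwarz on each interval, and then over $j$, gives $\int q(\psi')^2\ge0.81\,\varphi(3/2)/12>1/120$. ∎

## Appendix C. Proofs of theoretical results

### C.1 Proof of Proposition 3

We first build an ideal law, in which each variable other than the target is a pair of an integer label and a real number. We then realize it, up to a small error, by a causal model. Finally, we analyze an algorithm's run.

**The secrets.** Let $I=\{r_1,\dots,r_2+1\}$. There are $2K+4$ secrets: bits $b$ and $b_r$, and signs $\sigma$ and $\sigma_r$, for $r\in I$. Each has a *quorum*.

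| Secret | Quorum |
|---|---|
| $b,\ \sigma,\ b_{r_1}$ | $2$ |
| $\sigma_r,\ b_{r+1}$, for $r_1\le r\le r_2$ | $r+1$ |
| $\sigma_{r_2+1}$ | $n+1$ |

Let $\mathbb F$ be the field with $2^{n+1}$ elements, and let $\mathrm{ev}_0,\dots,\mathrm{ev}_n$ denote evaluation at $n+1$ distinct points of $\mathbb F$. For each secret, with quorum $D$, draw an independent uniform polynomial of degree less than $D$. Any $D$ of the evaluations are linearly independent functionals on these polynomials. Variable $k\in[n]$ receives the value under $\mathrm{ev}_k$ as its *share*. The secret is the image of the value under $\mathrm{ev}_0$ by a fixed balanced map onto $\{0,1\}$ or $\{\pm1\}$.

There is one exception. For the secret $\sigma_{|P|}$, whose quorum is $|P|+1$, replace $\mathrm{ev}_0$ by a functional $\lambda_P$ such that

$$\lambda_P\in\operatorname{span}(\mathrm{ev}_k)_{k\in P},\qquad \lambda_P\notin\operatorname{span}(\mathrm{ev}_k)_{k\in S}\quad\text{for all }S\subseteq[n],\ S\ne P,\ |S|\le|P|.$$

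Such a functional exists. Each of these sets $S$ misses an element of $P$, so its span meets that of $P$ in a proper subspace of the latter. Fewer than $|\mathbb F|$ proper subspaces cannot cover a vector space over $\mathbb F$.

A linear functional of a uniform vector is determined by a family of functionals if it lies in their span, and is otherwise uniform and independent of them. This gives the following lemma.

**Lemma 9.** The shares of $S\subseteq[n]$ determine the secrets of quorum at most $|S|$, and also $\sigma_{|P|}$ if $S=P$. Given these shares, the remaining secrets are independent and fair. The law of the shares does not depend on $P$.

**The ideal law.** Let $y_k\in H=\mathbb F^{2K+4}$ collect the shares of variable $k$. Choose integers

$$Q\ge3M^2/\eta,\qquad L\ge3MnQ|H|/\eta. \tag{4}$$

Fix injective *tables* $\pi_k:[Q]\times H\to[L]$ for $k\in[n]$. We will later choose them at random. Draw a uniform *session* $\tau\in[Q]$, fair signs $e_k,e_k'$ and standard Gaussians $N_k$, independently of each other and of the polynomials. Set

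$$\ell_k=e_k\,\pi_k(\tau,y_k),\qquad x_k=3be_k'+N_k\qquad(k\in[n]),$$

$$x_0=3b\sigma+3\sum_{r\in I}b_r(1+\sigma_r)+N_0. \tag{5}$$

This defines a density $\bar p$ on $\Omega=\mathbb R\times(\mathbb Z\times\mathbb R)^n$. We mark the quantities of Section 2 for this law with a bar, under the following conventions. Variable $k\ge1$ is the pair $(\ell_k,x_k)$, and derivatives act on $x$. For $k\ge1$, the regression function is $\bar m_k^Z=0$ and the residual is the pair itself. Every function is set to $0$ when its label arguments lie outside their joint support.

**Lemma 10.** Let $Z\subseteq[n]^+$ and $S=Z\setminus\{0\}$.

(i) If $Z\neq P^+$, the ideal numbers of Definition 2 depend on neither $P$ nor the tables. On the support of $\ell_S$, the ideal functions are given by formulas in $x_Z$ and the secrets of quorum at most $|S|$. These formulas also depend on neither $P$ nor the tables.

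(ii) If $|Z|\ge2$, $k\in Z$ and $(k,Z)\ne(0,P^+)$, then $\bar\delta_k(Z)\ge1/120$.

*Proof.* (i) The vector $\ell_S$ is uniform on its support, whose size depends only on $|S|$. Lemma 9 and (5) give the conditional density of $x_Z$ given $\ell_S$ in the stated form. This includes the case $Z=P$, since $\sigma_{|P|}$ does not enter $x_P$. The claim about the functions follows.

All quorums are at least $2$ and $|P|\ge2$, so a single label is independent of $x$ and the secrets jointly. Hence $\mathbb E[\bar s_k^Z\mid\ell_k,x_k]=\mathbb E[\bar s_k^Z\mid x_k]$ for $k\ge1$ and every $Z\ni k$. The numbers are therefore determined by the common formulas and by the joint law of $x$ and the secrets, which involves neither $P$ nor the tables.

(ii) We apply Lemma 8, with $Y$ consisting of all coordinates of the marginal except $x_k$. For every $l\in[n]^+$ we have $x_l-N_l\in3b+6\mathbb Z$. The parity $\beta_l$ of the integer nearest to $x_l/3$ thus equals $b\oplus\iota_l$, where $\iota_l$ is a function of $N_l$ and $\Pr(\iota_l=1)\le\Pr(|N_l|\ge3/2)<1/4$.

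*Case 1: $k\ge1$.* Take $R=x_k=3be_k'+N_k$ and $\beta'=\beta_l$, for any $l\in Z\setminus\{k\}$.

*Case 2: $k=0$ and $S=\{l\}$.* The regression function is constant, since $(\ell_l,x_l)$ carries information about no secret but $b$, and $\sigma$ has mean zero. The residual has the form $A+3b\sigma+N_0$. Take $\beta'=\beta_l$.

*Case 3: $k=0$, $|S|\ge2$ and $S\ne P$.* Let $\rho$ be the element of $I$ nearest to $|S|$. The regressors determine $b$, $\sigma$, the $b_r$ with $r\le\rho$ and the $\sigma_r$ with $r<\rho$. They are independent of the other secrets. The residual is therefore

$$3\sum_{r>\rho}\Big(b_r(1+\sigma_r)-\frac12\Big)+3b_\rho\sigma_\rho+N_0 .$$

The first term lies in a coset of $6\mathbb Z$. Take $\beta'=\beta=b_\rho$. ∎

**The causal model.** Let $\zeta=(b_r,\sigma_r)_{r>|P|}$ and $\mu_k=(\ell_k,3be_k')$. By Lemma 9, $\zeta$ is independent of $\mu_P$, and $\ell_P$ determines all secrets outside $\zeta$. Hence

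$$x_0=F(\ell_P)+G_0+N_0,\qquad G_0=3\sum_{r>|P|}b_r(1+\sigma_r),$$

for a function $F$, which we set to $0$ outside the support of $\ell_P$.

Let $\omega$ consist of $\mu_P$ and, for each possible value $z$ of $\zeta$, a draw of $\mu_{[n]\setminus P}$ from its conditional law given $\mu_P$ and $\zeta=z$. Drawing $\zeta$ independently of $\omega$ and selecting the corresponding entry reproduces the law of $(\mu,\zeta)$. Both $\omega$ and $\zeta$ take finitely many values, so we may write them as step functions of independent standard Gaussians $U_1$ and $U_2$, respectively.

Let $\Lambda\ge4$ be a large scale, and put $G_k=\Lambda\ell_k+3be_k'$ for $k\in[n]$. Each of $G_0,\dots,G_n$ is a step function of the hidden parents of the corresponding node in $\mathcal G_P$. It also depends on each of those parents:

- $G_0$ is not constant, because $r_2+1>|P|$.
- For $k\in[n]$, $G_k$ determines $\tau$, which is a nonconstant function of $U_1$ alone.
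- For $k\in[n]\setminus P$, the labels $\ell_{P\cup\{k\}}$ determine $b_{|P|+1}$, so $G_k$ cannot be a function of $U_1$ alone.

Obtain $g_k$ by convolving $G_k$ with a smooth compactly supported kernel. Take the kernel narrow enough that these dependencies persist and $\Pr(g(U)\ne G(U))\le e^{-\Lambda}$.

Identify $v\in\mathbb R^{n+1}$ with a point of $\Omega$ by

$$v_0=x_0,\qquad v_k=\Lambda\ell_k+x_k,\quad x_k\in[-\Lambda/2,\Lambda/2). \tag{6}$$

Obtain $f$ by convolving $v_P\mapsto F(\ell_P)$ with a fixed smooth kernel supported in $[-1,1]^P$. Then $f$ and its first two derivatives are bounded uniformly in $\Lambda$. Also $f(v_P)=F(\ell_P)$ whenever $|x_k|<\Lambda/2-1$ for all $k\in P$. The function $f$ depends on each argument, because $F$ is somewhere nonzero and vanishes when any label is $0$.

Write the equations

$$V_k=g_k(U)+N_k\quad(k\in[n]),\qquad V_0=f(V_P)+g_0(U_2)+N_0$$

as $X=h(X)+N$, where $X=(U,V)$ and the hidden roots equal their own noise terms. Let $\Gamma$ be the coefficient matrix of a faithful linear model on $\mathcal G_P$ with standard Gaussian noise. Our model is

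$$X=(1-t)h(X)+t\,\Gamma X+N \tag{7}$$

for a small $t>0$. It has the form (1).

**Lemma 11.** For all but finitely many $t\in(0,1)$, the model (7) has graph $\mathcal G_P$ and satisfies Definition 1(a).

*Proof.* In each of its arguments, each mechanism has a section that is a linear function plus a bounded nonconstant function, with bounded derivative. Such a section is not affine, so Lemma 7 shows that the model is restricted.

The density of $X$ at $z$ is

$$\prod_i\varphi\big(z_i-t(\Gamma z)_i-(1-t)h_i(z)\big).$$

The map $h$ and its derivatives are bounded, and $\mathrm{Id}-t\Gamma$ is invertible for every real $t$. For $t$ in a complex neighbourhood of $[0,1]$, this expression and its derivatives of any fixed order in $z$ are therefore bounded by $Ce^{-c|z|^2}$. Thus all marginal densities are smooth, and their values are holomorphic in $t$. The variances are finite, and so are the $J_k(Z)$ by the projection identity.

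Suppose that $X_i$ and $X_j$ are not d-separated by $X_A$. At $t=1$, the expression
$$p(z_i,z_j,z_A)\,p(z_A)-p(z_i,z_A)\,p(z_j,z_A)$$
is nonzero at some point $z$. At that point it vanishes for only finitely many $t\in[0,1]$. There are finitely many triples $(i,j,A)$, which proves faithfulness. ∎

**Lemma 12.** One can choose $t=t(\Lambda)$ as in Lemma 11 so that, as $\Lambda\to\infty$, the ideal functions and numbers approximate those of (7) with errors tending to zero, in the senses of Definition 2.

*Proof.* Call a quantity *negligible* if it is $O(\Lambda^{-j})$ for every $j$. Constants may depend on $n$, $P$ and the tables, but not on $\Lambda$ or $t$. Transport the observed density $p$ and its derivatives to $\Omega$ by (6), extending them by zero. Put $W=\Lambda(1+|\ell|)+|x|$. Under both laws, each moment of $W$ is at most polynomial in $\Lambda$. Below, $\alpha$ is a multi-index in the observed real coordinates with $|\alpha|\le2$.

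*Moments.* Include $U$ as a coordinate of both laws. The ratios $\partial^\alpha p/p$ and $\partial^\alpha\bar p/\bar p$ are then bounded by $C(1+|N|)^2$, by the bounds on the derivatives of $f$. The corresponding ratios for a marginal are conditional expectations of these. Their moments are thus bounded uniformly in $\Lambda$.

*Densities.* At $t=0$, the two densities that include $U$ agree, together with their derivatives in $x$, on the set

$$\{g(u)=G(u),\ \ \ell=\ell(u),\ \ |x_k|<\Lambda/2-1\text{ for all }k\in[n]\}.$$

Its complement has negligible probability under the ideal law, and hence under both laws. By Cauchy–Schwarz and the moment bounds, and after integrating out $u$,

$$\int_\Omega W^2\,|\partial^\alpha p-\partial^\alpha\bar p|\quad\text{is negligible.} \tag{8}$$

For fixed $\Lambda$, this integral is continuous at $t=0$, by the domination in Lemma 11. Choose an admissible $t>0$ that changes it by at most $e^{-\Lambda}$ for every $\alpha$. Then (8) still holds, and it passes to every marginal.

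*Scores, Jacobians and regressions.* Let $(A,D)$ be either $(\partial^\alpha p_Z,\,p_Z)$ or $(\int v_kp_Z\,dv_k,\ p_{Z\setminus\{k\}})$, and let $(\bar A,\bar D)$ be its ideal counterpart. In the second case, $\bar A=0$ for $k\ge1$, because negating $(e_k,e'_k,N_k)$ negates $\Lambda\ell_k+x_k$ and leaves the other variables unchanged. This agrees with our convention $\bar m_k^Z=0$.

Given the labels, the ideal law is a mixture of unit Gaussians with bounded means. So $|\bar A/\bar D|\le CW^2$, where $0/0=0$. Integrating the inequality

$$\big|A-(\bar A/\bar D)D\big|\le|A-\bar A|+|\bar A/\bar D|\,|D-\bar D|$$

and using (8), we find that $E=A/D-\bar A/\bar D$ has negligible $L^1(p)$ norm. Its moments are at most polynomial in $\Lambda$, and $(\mathbb E|E|^j)^2\le\mathbb E|E|\cdot\mathbb E|E|^{2j-1}$. Thus every $L^j(p)$ norm of $E$ is negligible. This covers the regression functions, the scores and the Jacobians $\nabla^2p_Z/p_Z-(\nabla\log p_Z)(\nabla\log p_Z)^\top$. The ideal scores and the ideal residual of the target are $O(W)$, so (8) also gives the convergence of $J_k(Z)$ and $\mathbb E[(R_0^Z)^2]$.

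*The criterion.* For a function $m$ of the regressors $z$ and for $j\in\{0,1\}$, put

$$q_j^m(r)=\int\partial_k^jp_Z(r+m(z),z)\,dz .$$

For $m=m_k^Z$, the projection identity gives $\delta_k(Z)=J_k(Z)-\int(q_1^m)^2/q_0^m$. With $\bar m=\bar m_k^Z$, the fundamental theorem of calculus gives

$$\|q_j^m-q_j^{\bar m}\|_1\le\mathbb E\big[\,|m-\bar m|\cdot|\partial_k^{j+1}p_Z/p_Z|\,\big],$$

which is negligible. By (8), $q_j^{\bar m}$ is in turn at negligible $L^1$ distance from its ideal counterpart. Here, for $k\ge1$, we have $\bar m=0$ and identify $r$ with $(\ell_k,x_k)$.

Under either law, replacing $q_1^2/q_0$ by $\min\{q_1^2/q_0,\Lambda^2q_0\}$ changes its integral by at most $\Lambda^{-2}$ times the fourth moment of the score, which is $O(\Lambda^{-2})$. The truncated expression is $O(\Lambda^2)$-Lipschitz in $(q_0,q_1)$, so the two truncated integrals differ negligibly. Hence $\delta_k(Z)\to\bar\delta_k(Z)$. ∎

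**Membership in the class.** There are finitely many choices of $P$ and the tables. We can therefore fix one large $\Lambda$ such that, for all of them:

- the ideal functions and numbers form an $\varepsilon$-oracle, which is the oracle we use;
- $M$ samples from $p$ are within total variation distance $\eta/3$ of $M$ ideal samples;
- $\delta_k(Z)\ge1/200$ in every case of Lemma 10(ii);
- $\operatorname{Var}V_0\le13+7K$, which is possible because $\operatorname{Var}x_0=12.25+6.75K$.

The projection identity gives $J_0([n]^+)\le\mathbb E[N_0^2]=1$, so (d) holds. Clearly $\delta_k(\{k\})=0$. In (7), $V_0$ is a function of $V_P$ plus a function of $(U_2,N_0)$, and the latter pair is independent of $V_P$. Hence $\delta_0(P^+)=0$ exactly, and (c) holds.

Every path from $V_P$ to $U_2$ passes through a child of $U_2$, which is a sink and hence a collider. Both sides of (2) are therefore true exactly when $k=0$ and $i\in P$, which proves (b). Finally, any two observed variables are joined by an edge or have a common hidden parent. There are no d-separations among them, so the PAG is the same for all $P$.

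**The run of an algorithm.** Choose the tables independently and uniformly at random. Draw all $M$ samples in advance, replace them by ideal samples, and condition on their sessions being distinct. By (4), this changes the law of the experiment by at most $2\eta/3$ in total variation.

Let the *record* consist of the labels, real coordinates and secrets of these samples, and the algorithm's random coins. For each $k$, the $M$ values $|\ell_k|$ form a uniform sequence of distinct elements of $[L]$. These sequences are independent of each other and of the sessions, shares, secrets, signs and noise terms. The law of the record therefore does not depend on $P$.

Define a *reference run* from the record alone. It answers every opening with the common numbers of Lemma 10(i), that is, with those of the scheme that has no exceptional functional. Consider an evaluation at a point with labels $\ell_S$. If these labels agree up to sign with those of one sample, it applies the common formula to that sample's secrets. Otherwise it answers $0$. No secrets are needed when $S=\emptyset$.

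Let $\Pi$ be the law of the output of this run, and let $w_P$ be the probability that it opens $P^+$. Then $\sum_Pw_P\le T$.

Call a submitted label $\ell_k$ *forged* if $|\ell_k|$ lies in the range of $\pi_k$ but is not the absolute value of the $k$th label of any sample. Labels taken from different samples have different sessions, so together they lie outside the support. Hence the run on instance $P$ agrees with the reference run until the latter opens $P^+$ or submits a forged label.

Given the record, the reference run submits a fixed list of at most $Mn$ labels. The unseen part of the range of $\pi_k$ is a uniform subset of size $Q|H|-M$ among $L-M$ values. Each submitted label is thus forged with probability at most $Q|H|/L$. By (4), a forgery occurs with probability at most $\eta/3$. The total variation distance from $\Pi$ is therefore at most $w_P+\eta$. ∎

### C.2 Proofs of Theorem 4 and Corollary 5

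*Proof of Theorem 4.* We may assume $\varepsilon<1$. Take

$$K=\min\{\lfloor(B-14)/7\rfloor,\lfloor\sqrt n\rfloor\},\qquad r_1=\lceil n/2\rceil,\qquad r_2=r_1+K-1 .$$

Then $2\le r_1\le r_2\le n-1$ and $K\ge\min\{B/28,\sqrt n/2\}$. The models of Proposition 3 lie in $\mathcal C(n,\gamma,B)$.

Split $\mathcal P$ into the family $\mathcal P_1$ of sets containing $1$ and its complement $\mathcal P_0$. Average the success guarantee over each family and add the two inequalities. Proposition 3 gives

$$\frac43\le1+\frac{T}{\min\{|\mathcal P_0|,|\mathcal P_1|\}}+2\eta .$$

Since $\eta$ is arbitrary, $T\ge\min\{|\mathcal P_0|,|\mathcal P_1|\}/3$. Each of these sizes is a sum of $K$ nonzero coefficients $\binom{n-1}j$ with $|j-n/2|\le\sqrt n+1$. By Stirling's formula, each such coefficient is at least an absolute constant times $2^n/\sqrt n$. ∎

*Proof of Corollary 5.* Take $r_1=2$ and $r_2=r$. On instance $P$, the success probability is at most $\Pi(\{P\})+w_P+\eta$. Summing over $P$ and letting $\eta\to0$ gives $\frac23|\mathcal P|\le1+T$. ∎

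### C.3 Proof of Theorem 6

Write $s_S=s_0^{S^+}$ and $R_S=R_0^{S^+}$, and let $\|\cdot\|$ be the $L^2$ norm. For $S\subseteq S'$, the projection identity and the orthogonality of conditional expectations give

$$\Phi(S')-\Phi(S)=\|s_{S'}-s_S\|^2+\|R_{S'}-R_S\|^2. \tag{9}$$

Thus $\Phi$ is increasing. By Definition 1(d), it takes values in $[-B,B]$.

**Lemma 13.** There is an absolute constant $c_1\in(0,1)$ with the following property. Suppose that $V_P$ is d-separated from $U^0$, where $P=\mathrm{PA}_0$. If $S\supseteq P$ and $\Phi(S)-\Phi(P)\le c_1\gamma^3$, then $\delta_0(S^+)=0$.

*Proof.* The residual $R=R_P$ is the centered version of $g_0(U^0)+N_0$, and it is independent of $V_P$. Hence $s_P=\nu'(R)$, where $\nu$ is the log-density of $R$. Differentiating the Gaussian convolution gives

$$\nu'(R)=-\mathbb E[N_0\mid R],\qquad\nu''(R)=\operatorname{Var}(N_0\mid R)-1 .$$

Both have fourth moments bounded by an absolute constant. For $0\le u\le1$, a Gaussian change of measure gives

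$$\mathbb E\big[\nu''(R+u)^2\big]=\mathbb E\big[\nu''(R)^2e^{uN_0-u^2/2}\big],$$

which is also bounded by an absolute constant, by Cauchy–Schwarz.

For $0<a\le1$, let $[y]_a$ be the point of $[-1/a,1/a]$ nearest to $y$, and set

$$h(r)=\frac1a\int_0^a[\nu'(r+u)]_a\,du .$$

This function is $2/a^2$-Lipschitz. Since $|y-[y]_a|\le ay^2$,

$$\|h(R)-\nu'(R)\|\le a\sup_{0\le u\le1}\|\nu''(R+u)\|+a\,\|\nu'(R)^2\|\le C_0a$$

for an absolute constant $C_0\ge1$. Take $a=\sqrt\gamma/(2C_0)$. A conditional expectation is the best predictor in $L^2$, so (9) yields

$$
\begin{aligned}
\sqrt{\delta_0(S^+)}&\le\|s_S-h(R_S)\|\\
&\le\|s_S-s_P\|+\|\nu'(R)-h(R)\|+\frac2{a^2}\|R-R_S\|\\
&\le\frac{\sqrt\gamma}2+\Big(1+\frac{8C_0^2}\gamma\Big)\sqrt{c_1\gamma^3}.
\end{aligned}
$$

For small enough $c_1$ this is less than $\sqrt\gamma$. Definition 1(c) then forces $\delta_0(S^+)=0$. ∎

*Proof of Theorem 6.* Fix a level $t$. By induction on the questions, no set answered $1$ is contained in a set answered $0$. The answers are thus always consistent with a monotone function, and Hansel's algorithm stops within its query bound.

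The least and the greatest monotone functions consistent with the answers must both equal the output $\chi_t$. Hence $\chi_t(S)=1$ implies that $S$ contains a set with $\hat\Phi\ge t$, and so $\Phi(S)\ge t-2\varepsilon$. Likewise, $\chi_t(S)=0$ implies $\Phi(S)<t+2\varepsilon$. It follows that two sets with the same vector $(\chi_t)_t$ differ in $\Phi$ by at most $\Delta+4\varepsilon\le c_1\gamma^3$.

Since $\varepsilon<\gamma/2$, the test in Step 3 holds exactly when $\delta_0(S^+)=0$. By Definition 1(b), every returned variable is an unconfounded direct cause. Conversely, suppose that the target has such a cause. Then its unconfounded direct causes are all of $V_P$, where $P=\mathrm{PA}_0$. In the chain containing $P$, Step 2 opens $S^+$ for some $S\supseteq P$ with the same vector as $P$. Lemma 13 gives $\delta_0(S^+)=0$, so all of $V_P$ is returned.

There are $O(B/\gamma^3)$ levels. Each costs at most $2\binom n{\lfloor n/2\rfloor}$ openings in Step 1. Each $\chi_t$ changes value at most once along a chain, so Step 2 opens $O(B/\gamma^3)$ sets per chain. The total is $O(\gamma^{-3}B\,2^n/\sqrt n)$. ∎

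## Appendix D. Limitations

The lower bound is a worst-case statement. The range of the variables other than the target grows with $M$ and $1/\varepsilon$. Some dependence on $M$ is necessary, since enough samples distinguish the members of any fixed finite family. The constant margin concerns the criterion (2). Conditional dependencies in our examples can be weak, but the algorithm is given the exact PAG.

Our proof needs $\varepsilon>0$, and does not cover an oracle that is exact at every point, including points of negligible density. The upper bound counts marginals and does not improve the exponential bookkeeping time. We have not determined the optimal dependence on $\gamma$, or the complexity when there is exactly one hidden variable.
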